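# FairPool: Mixing Finite Ensemble Forecasts with Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic weather models issue ensembles of $M$ samples. They are ranked by the fair CRPS, which estimates the score of the distribution behind the samples. Yet the logarithmic regret bounds for mixing such models assume that the distributions being scored are seen exactly. We determine the regret against the best static mixture when only the samples are seen. For $N$ models, $M\ge2$ members each, $T\ge N^4$ rounds and outcomes in $[0,1]$, the minimax regret is of order $N\ln T+\sqrt{T\ln N/M}$. For every fixed $M\ge2$, it is asymptotic to $\sqrt{T\ln N/(2M)}$ as $N\to\infty$. This value is attained by **FairPool**, which solves one convex program per round. Algorithms that only reweight the models lose a further factor of exactly $\sqrt{27/16}$. Reallocating members among the models removes the factor $\ln N$, but not the square root of $T$.

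## 1 Introduction

Weather forecasting now has many competing probabilistic models, both physical and learned, and a mixture of them often scores better than any one. Dhanuka et al. [1] recently supported this practice with a guarantee. Their online algorithm VT-MOS combines $N$ predictive CDFs on $[a,b]$. Its cumulative continuous ranked probability score (CRPS) exceeds that of the best static mixture by at most $\frac{(b-a)(N-1)}2\ln T+C$.

The models, however, are samplers. A forecast consists of $M$ ensemble members, between 16 and 64 in [1], and each member costs a model run. The analysis in [1] treats the empirical CDF of the members as the forecast. The experiments use the *fair* CRPS [2], an unbiased estimate of the score of the distribution that produced the members.

These are different games. In the second, the aggregator competes with mixtures of distributions that it never sees. We therefore ask: *how many ensemble members does logarithmic regret need?* For a fixed number of models, the answer is of order $T/\ln^2T$.

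**Key Contributions:**

1. **Minimax regret:** We find the optimal dependence on $N$, $M$ and $T$, and the exact leading constant as $N\to\infty$. The lower bounds cover arbitrary nonlinear aggregators.
2. **An optimal algorithm:** FairPool attains these bounds although the fair CRPS is not convex in the mixture weights. VT-MOS on empirical CDFs can have linear regret in this game.
3. **The value of nonlinearity and of allocation:** We find the exact constant for linear pools, and the minimax rate when the aggregator decides how many members each model runs.

Section 2 reviews earlier work, Section 3 defines the game, and Section 4 gives the algorithm. Section 5 states the results, whose complete proofs are in the appendices.

## 2 Related Work

**Prediction with expert advice:** V'yugin and Trunov [3] proved that the CRPS is $\frac2{b-a}$-mixable, and [4] treats general integral losses. The bound of [1] extends this from single experts to mixtures. Logarithmic regret for quadratic losses goes back to online regression [5] and the online Newton step [6]. All these results require exact forecasts. For the absolute loss, the minimax regret is asymptotically $\sqrt{T\ln N/2}$ [7]. Our leading term is this classical value divided by $\sqrt M$.

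**Scoring finite ensembles:** Ferro [2] developed fair scores, which rely on assumptions about the dependence between members; see also [8]. Thorey, Mallet and Baudin [9] observed that the empirical CRPS leads to the wrong weights, and ran online algorithms on a debiased score. Our estimator (2) is a debiasing of this kind. The standard analysis of exponentiated gradient on such a score gives $O(\sqrt{T\ln N})$, which does not improve with $M$.

**Learning from noisy or sampled inputs:** The closest theoretical work is by Cesa-Bianchi, Shalev-Shwartz and Shamir [10], whose notion of regret we use. They obtain $O(\sqrt T)$ regret relative to noiseless data from several noisy copies of each input, and show that one copy is not enough. They do not determine the minimax dependence on the number of copies. Rezaei, Farnia and Li [11] learn a mixture of *fixed* generative models for a fixed kernel objective, with regret $O(\sqrt{NT\ln T})$ from one sample per round. Here the distributions and the outcome change arbitrarily between rounds.

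## 3 Problem Formulation

### 3.1 Preliminaries

**Forecasts and observations.** We fix one lead time and rescale $[a,b]$ to $[0,1]$. In the original units, every regret below is multiplied by $b-a$. A field is a point of $[0,1]^{\mathcal G}$, where $\mathcal G$ is a finite grid.

An *instance* is an arbitrary fixed sequence $(P_{1,t},\dots,P_{N,t},y_t)_{t\le T}$, where each $P_{n,t}$ is a law on fields and $y_t$ is a field. At round $t$, expert $n$ supplies members $X^1_{n,t},\dots,X^M_{n,t}\sim P_{n,t}$. All members are independent. The spatial dependence within a member is unrestricted.

**Loss.** Give $\Omega=\mathcal G\times[0,1]$ the uniform probability measure, with $L^2$ inner product $\langle\cdot,\cdot\rangle$. For a field $x$, put $H_x(g,z)=\mathbf 1\{z\ge x(g)\}$. A random field $X$ has marginal CDFs $F=\mathbb EH_X$, and its grid-averaged score is
$$\mathrm{CRPS}(F,y)=\|F-H_y\|^2 .$$
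Let $F_{n,t}$ correspond to $P_{n,t}$. Let $\Theta$ be the probability simplex in $\mathbb R^N$, and put $F_t^{(p)}=\sum_np_nF_{n,t}$ for $p\in\Theta$.

### 3.2 Aggregation algorithms

**Online aggregation.** An aggregator is a sampler, like the experts. Its history $\mathcal F_{t-1}$ contains the past members, the past outcomes and its own past randomness. From this history and the current members it produces a random field $Z_t$, after which $y_t$ is revealed. Its forecast is
$$\hat F_t=\mathbb E[H_{Z_t}\mid\mathcal F_{t-1}].$$
Thus $\mathrm{CRPS}(\hat F_t,y_t)$ is the expected fair CRPS of independent repetitions of round $t$.

One could instead score the aggregator on a CDF that it computes from the members. By Jensen's inequality this is no better than outputting a draw from that CDF, so our lower bounds cover that convention too.

An aggregator is a *linear pool* if $\hat F_t=F_t^{(p_t)}$ for weights $p_t\in\Theta$ computed from $\mathcal F_{t-1}$.

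**Regret.** We study
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{CRPS}(\hat F_t,y_t)-\min_{u\in\Theta}\sum_{t=1}^T\mathrm{CRPS}(F_t^{(u)},y_t).\tag{1}$$

### 3.3 Problem statement

Let $\mathcal R(N,M,T)$ be the infimum over aggregators of the supremum of (1) over instances. Define $\mathcal R^{\rm lin}$ in the same way using only linear pools. We want to determine both quantities. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

## 4 Method

### 4.1 The fair score of a mixture

Suppress $t$, and define the errors
$$e_n=F_n-H_y,\qquad e_n^i=H_{X_n^i}-H_y,\qquad \bar e_n=\frac1M\sum_ie_n^i .$$
Write $A[v]=v^\top Av$. Then $\mathrm{CRPS}(F^{(p)},y)=Q[p]$, where $Q_{nm}=\langle e_n,e_m\rangle$. An unbiased estimate of $Q$ is
$$\hat Q_{nm}=\langle\bar e_n,\bar e_m\rangle\quad(n\ne m),\qquad \hat Q_{nn}=\frac1{M(M-1)}\sum_{i\ne j}\langle e_n^i,e_n^j\rangle.\tag{2}$$
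It is easy to compute, because $\langle H_x-H_y,H_{x'}-H_y\rangle$ is the grid average of $\frac12(|x-y|+|x'-y|-|x-x'|)$. In particular, $\hat Q_{nn}$ is the fair CRPS of expert $n$. All entries of $Q$ and $\hat Q$ lie in $[0,1]$.

Unlike $Q[p]$, the function $\hat Q[p]$ need not be convex on $\Theta$. If two experts both supply the members $0$ and $1$, and $y=0$, then $\hat Q[p]=p_1p_2/2$.

### 4.2 FairPool

The weights follow mirror descent with an entropy term and a damped Newton term. With a small probability $\lambda$, the output is replaced by an endpoint of the range. Set
$$\kappa=2N\ln(5NT),\qquad\beta=1+\frac{3\sqrt{\kappa T}+4\kappa}M,\qquad\gamma=\min\{1,\sqrt{\kappa/\beta}\},$$
$$\eta=\min\Big\{\frac14,\sqrt{\frac{8M\ln N}T}\Big\},\qquad\lambda=\frac{\eta e^{4\eta}}{2M}.$$

> **Algorithm 1: FairPool**
>
> Start with $p_1$ uniform. For $t=1,\dots,T$:
>
> 1. With probability $1-\lambda$, draw $n\sim p_t$ and output $X^1_{n,t}$. Otherwise output the constant field $0$ or $1$, with equal probability.
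> 2. Observe $y_t$, compute $\hat Q_t$, and set $A_t=\gamma\big(2\beta I+\sum_{\tau\le t}\hat Q_\tau\big)$.
> 3. If $A_t\succeq0$, set
> $$p_{t+1}=\arg\min_{p\in\Theta}\ \Big\{2p^\top\hat Q_tp_t+\eta^{-1}\mathrm{KL}(p\|p_t)+A_t[p-p_t]\Big\}.$$
> Otherwise set $p_{t+1}=p_t$.

The forecast is $\hat F_t=(1-\lambda)F_t^{(p_t)}+\lambda/2$ almost everywhere on $\Omega$. *Linear FairPool* is the variant with $\lambda=0$ and $\eta=\min\{1/4,\sqrt{128M\ln N/(27T)}\}$.

## 5 Theoretical Analysis

**Theorem 1 (Minimax regret).** *For $N,M\ge2$ and $T\ge N^4$,*
$$\mathcal R\asymp\mathcal R^{\rm lin}\asymp N\ln T+\sqrt{\frac{T\ln N}M}.$$
*Suppose also that $N\to\infty$ and $N\ln T=o\big(\sqrt{T\ln N/M}\big)$. The last condition holds automatically for fixed $M$. Then*
$$\mathcal R\sim\sqrt{\frac{T\ln N}{2M}},\qquad\mathcal R^{\rm lin}\sim\sqrt{\frac{27\,T\ln N}{32M}}.$$

For $M\ge2$ and $T\ge N^4$, regret $O(N\ln T)$ is therefore attainable exactly when $M$ is at least of order $T\ln N/(N\ln T)^2$. The theorem combines the bounds of the next two subsections.

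### 5.1 Regret bound

**Theorem 2 (Upper bound).** *For all $N,M,T\ge2$ and every instance, FairPool satisfies*
$$\mathrm{Reg}_T\le\sqrt{\frac{T\ln N}{2M}}+C\Big(\kappa+\frac{\kappa^{3/4}T^{1/4}}{\sqrt M}\Big).$$
*Linear FairPool satisfies the same bound with leading term $\sqrt{27T\ln N/(32M)}$.*

The proof needs two properties of the fair score. For $p\in\Theta$, decompose
$$\hat Qp=h+\zeta,\qquad\text{where } h_n=\Big\langle e_n,\sum_mp_m\bar e_m\Big\rangle.\tag{3}$$
This decomposition is used only in the analysis. Let $\mathrm{Var}_p(\zeta)=\sum_np_n\zeta_n^2-(p^\top\zeta)^2$.

**Lemma 3 (Variance).** *For $M\ge2$ and $p\in\Theta$,*
$$M\,\mathbb E\,\mathrm{Var}_p(\zeta)\le\min\Big\{\frac{27}{256},\ \frac1{16}+\frac12\Big\langle F^{(p)}-\frac12,\ F^{(p)}-H_y\Big\rangle\Big\}.$$

**Lemma 4 (Curvature).** *With probability at least $1-1/T$, for all $t\le T$,*
$$\sum_{\tau\le t}\hat Q_\tau\succeq\frac12\sum_{\tau\le t}Q_\tau-\beta I .$$

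**Proof sketch.** The Newton term absorbs $h$, using the curvature supplied by Lemma 4. The entropy term then pays only for the sampling noise $\zeta$. Shrinking the forecast towards $1/2$ cancels the inner product in Lemma 3, which reduces the constant $27/256$ to $1/16$. Appendix A gives the proof.

### 5.2 Lower bounds

Put $\varepsilon=\min\{1/2,(\ln N)^{-1/3}\}$ and $c_N=(1-\varepsilon)^3(1-N^{-\varepsilon^2/2})$. Then $c_N>0$ for $N\ge2$, and $c_N\to1$.

**Theorem 5 (Lower bounds).** *For $N,M\ge2$ and $T\ge N^4$,*
$$\text{(i) }\ \mathcal R\ge c_N\sqrt{\frac{T\ln N}{2M}},\qquad\text{(ii) }\ \mathcal R^{\rm lin}\ge c_N\sqrt{\frac{27\,T\ln N}{32M}},\qquad\text{(iii) }\ \mathcal R\ge cN\ln T.$$

**Proof sketch.** We plant one slightly better expert that the members cannot identify. A nonlinear aggregator might still profit by amplifying the signals of all plausible candidates. In (i) we prevent this by giving every other expert an equally large but useless signal. Appendix B gives the proof.

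*Proof of Theorem 1.* If $T\ge N^4$, then $\kappa\le CN\ln T$ and $\kappa^3\le CT$. The remainder in Theorem 2 is thus $O(N\ln T+\sqrt{T/M})$. Combine this with Theorem 5, using $\mathcal R\le\mathcal R^{\rm lin}$ and $\inf_Nc_N>0$. ∎

### 5.3 Allocating members

A *budgeted* aggregator uses $\mathcal F_{t-1}$ to choose ensemble sizes $M_{n,t}\ge0$ with $\sum_nM_{n,t}\le NM$.

**Theorem 6 (Adaptive allocation).** *For $N\ge2$, $M\ge4$ and $T\ge N^4$, the minimax regret of budgeted aggregators is $\asymp N\ln T+\sqrt{T/M}$.*

The optimal rate is attained by splitting half the budget equally and half in proportion to the current weights. The lower bound of order $\sqrt{T/M}$ holds even for i.i.d. rounds in which one expert is the true conditional law of the outcome. The proof is in Appendix C.

### 5.4 Two sources of linear regret

**Proposition 7.**

*(i) For all $N\ge2$ and $T$, $\mathcal R(N,1,T)\ge3T/64$.*

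*(ii) For $N=2$ and every $M$, there is an instance on which VT-MOS, run on empirical CDFs with exact integration, has $\liminf_T\mathrm{Reg}_T/T\ge1/(20M)$.*

Part (i) is the analogue of the one-copy obstruction of [10], and part (ii) quantifies the bias identified in [9]. The theorem of [1] is unaffected, since it scores the empirical CDFs themselves. Both parts are proved in Appendix D.

## 6 Conclusion

Finite ensembles change the growth of the regret from logarithmic to $\sqrt{T/M}$, with a leading constant given by one formula for all $M\ge2$. The two effects have similar sizes at practical scales. For $N=5$, $M=16$ and $T=730$, the term $\sqrt{T\ln N/(2M)}$ is about $6$, while $\frac{N-1}2\ln T$ is about $13$.

The results concern expected regret, a known horizon, independent members, and instances that do not react to the sampled members. The exact leading constant for a fixed small $N$ remains open.

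# Appendix

## A Proof of the Regret Bound

We derive Theorem 2 from Lemmas 3 and 4, and then prove the lemmas.

**Proof of Theorem 2.** Fix $u\in\Theta$ and put
$$W_t=2(p_t-u)^\top\hat Q_tp_t-\gamma\hat Q_t[p_t-u].$$
We have $Q_t[p_t]-Q_t[u]=2(p_t-u)^\top Q_tp_t-Q_t[p_t-u]$. Since $Q_t\succeq0$ and $\gamma\le1$, unbiasedness gives
$$Q_t[p_t]-Q_t[u]\le\mathbb E[W_t\mid\mathcal F_{t-1}].$$
Also $W_t\le4$. The failure event of Lemma 4 therefore contributes at most $4$ to $\mathbb E\sum_tW_t$.

Now work on the event of Lemma 4. There $A_t\succeq\frac\gamma2B_t\succ0$, where $B_t=2\beta I+\sum_{\tau\le t}Q_\tau$. Put $A_0=2\gamma\beta I$, and define the Bregman divergences $D_t(q,p)=\eta^{-1}\mathrm{KL}(q\|p)+A_t[q-p]$. The iterates have full support, and first-order optimality of $p_{t+1}$ gives
$$2(p_{t+1}-u)^\top\hat Q_tp_t\le D_t(u,p_t)-D_t(u,p_{t+1})-D_t(p_{t+1},p_t).$$
Since $D_t(u,p_t)=D_{t-1}(u,p_t)+\gamma\hat Q_t[p_t-u]$, summation yields
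$$\sum_tW_t\le D_0(u,p_1)+\sum_t\Big(2(p_t-p_{t+1})^\top\hat Q_tp_t-D_t(p_{t+1},p_t)\Big).\tag{4}$$
Here $D_0(u,p_1)\le\eta^{-1}\mathrm{KL}(u\|p_1)+2\gamma\beta$. By (3), the $t$-th summand is at most $h_t^\top A_t^{-1}h_t+S_t$, where
$$S_t=\sup_{p\in\Theta}\big\{2\zeta_t^\top(p_t-p)-\eta^{-1}\mathrm{KL}(p\|p_t)\big\}\ge0.$$

Since $\|\sum_mp_{t,m}\bar e_m\|\le1$, Cauchy–Schwarz gives $h_th_t^\top\preceq Q_t$. Applying $1-x\le-\ln x$ to the eigenvalues of $B_t^{-1}B_{t-1}$, and using $\operatorname{tr}Q_t\le N$, we get
$$\sum_th_t^\top A_t^{-1}h_t\le\frac2\gamma\sum_t\operatorname{tr}(B_t^{-1}Q_t)\le\frac2\gamma\ln\frac{\det B_T}{\det B_0}\le\frac{2N}\gamma\ln(1+T)\le\frac\kappa\gamma.$$
The resulting upper bound on (4) is nonnegative on every sample path. Taking expectations therefore gives
$$\mathbb E\sum_t\big(Q_t[p_t]-Q_t[u]\big)\le\frac{\mathrm{KL}(u\|p_1)}\eta+\sum_t\mathbb ES_t+\Delta,\tag{5}$$
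where
$$\Delta=2\gamma\beta+\frac\kappa\gamma+4\le3\sqrt{\kappa\beta}+\kappa+4\le C\Big(\kappa+\frac{\kappa^{3/4}T^{1/4}}{\sqrt M}\Big).$$

It remains to bound $S_t$. The entries of $\hat Q_tp_t$ and $h_t$ lie in $[0,1]$, so $|\zeta_{t,n}|\le1$. The variational formula for KL and the inequality $e^x\le1+x+\frac12x^2e^{4\eta}$ for $|x|\le4\eta$ give
$$S_t=\frac1\eta\ln\sum_np_{t,n}e^{-2\eta(\zeta_{t,n}-p_t^\top\zeta_t)}\le2\eta e^{4\eta}\,\mathrm{Var}_{p_t}(\zeta_t).\tag{6}$$

Let $G_t=\langle F_t^{(p_t)}-\frac12,F_t^{(p_t)}-H_{y_t}\rangle$. For FairPool, Lemma 3 and (6) show that $\mathbb E[S_t\mid\mathcal F_{t-1}]\le\lambda/4+2\lambda G_t$. Expanding the square shows that
$$\mathrm{CRPS}(\hat F_t,y_t)\le Q_t[p_t]-2\lambda G_t+\lambda^2/4.$$
The terms in $G_t$ cancel, and (5) becomes
$$\mathrm{Reg}_T\le\frac{\ln N}\eta+\frac{T\lambda(1+\lambda)}4+\Delta\le\frac{\ln N}\eta+\frac{\eta T}{8M}+C\frac{\eta^2T}M+\Delta.$$
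The first two terms sum to at most $\sqrt{T\ln N/(2M)}+4\ln N$, and $\eta^2T/M\le8\ln N$. This proves the first bound.

For Linear FairPool, use the constant $27/256$ of Lemma 3 in (6). This gives
$$\mathrm{Reg}_T\le\frac{\ln N}\eta+\frac{27\eta T}{128M}+C\frac{\eta^2T}M+\Delta,$$
and its choice of $\eta$ gives the second bound in the same way. ∎

**Proof of Lemma 3.** The vector $\zeta$ is an integral over $\Omega$, and $\mathrm{Var}_p$ is convex. So it suffices to prove the bound at each $\omega\in\Omega$ and integrate.

Fix $\omega$. If $H_y(\omega)=1$, change the signs of all errors, which leaves their products unchanged. The $e_n^i$ are now independent Bernoulli variables with means $e_n$. Put
$$r=\sum_np_ne_n,\qquad s_n=e_n(1-e_n),\qquad\xi_n=\bar e_n-e_n,$$
$$U_n=\frac1{M(M-1)}\sum_{i\ne j}(e_n^i-e_n)(e_n^j-e_n).$$
Expanding (2) and (3) gives
$$\zeta_n=r\xi_n+\sum_{m\ne n}p_m\xi_n\xi_m+p_nU_n.\tag{7}$$
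The variables $\xi_n$, $\xi_n\xi_m$ $(n<m)$ and $U_n$ are centred and pairwise orthogonal. Each contributes to $\mathbb E\,\mathrm{Var}_p(\zeta)$ the product of the two entries in its row:

| Variable | Variance | $\mathrm{Var}_p$ of its coefficient vector |
|---|---|---|
| $\xi_n$ | $s_n/M$ | $r^2p_n(1-p_n)$ |
| $\xi_n\xi_m$ | $s_ns_m/M^2$ | at most $p_n^2p_m+p_np_m^2$ |
| $U_n$ | $2s_n^2/(M(M-1))$ | $p_n^3(1-p_n)$ |

Using $s_m\le1/4$ and $M\ge2$, we obtain
$$M\,\mathbb E\,\mathrm{Var}_p(\zeta)\le\sum_np_ns_n(1-p_n)\Big[r^2+\frac{p_n(1+4p_n)}8\Big].$$
For $x\in[0,1]$ we have $(1-x)(1+4x)\le2-x$, so
$$(1-x)\Big[r^2+\frac{x(1+4x)}8\Big]\le r^2+x\Big(\frac14-r^2\Big)-\frac{x^2}8\le r^2+2\Big(\frac14-r^2\Big)_+^2.$$
By concavity, $\sum_np_ns_n\le r(1-r)\le1/4$. Hence
$$\begin{aligned}M\,\mathbb E\,\mathrm{Var}_p(\zeta)&\le r^3(1-r)+\tfrac12\big(\tfrac14-r^2\big)_+^2\\&\le r^3(1-r)+\big(r-\tfrac12\big)^2\big(r^2+\tfrac14\big)=\tfrac1{16}+\tfrac12r\big(r-\tfrac12\big).\end{aligned}$$
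For either value of $H_y(\omega)$, we have $r(r-\frac12)=(F^{(p)}-\frac12)(F^{(p)}-H_y)$ at $\omega$. This proves the second bound in the minimum.

If $r\ge1/2$, the first line is at most $\max_rr^3(1-r)=27/256$. If $r\le1/2$, the second line is at most $1/16$. This proves the first bound. ∎

**Proof of Lemma 4.** We use Hoeffding's splitting of a U-statistic [12]. Fix a round and a unit vector $v\in\mathbb R^N$. Independently for each expert, choose two disjoint sets of $\lfloor M/2\rfloor$ members uniformly at random, with mean errors $e_n'$ and $e_n''$. The average of $\langle e_n',e_m''\rangle$ over these choices is $\hat Q_{nm}$.

Consequently, $(\hat Q-Q/2)[v]$ is an average, over the choices and over $\omega$, of
$$V=(d+\xi)(d+\xi')-d^2/2,\qquad d=\sum_nv_ne_n(\omega).$$
For fixed choices and $\omega$, the variables $\xi$ and $\xi'$ are independent and centred. Since $4\lfloor M/2\rfloor\ge M$, Hoeffding's lemma gives $\mathbb Ee^{x\xi}\le e^{x^2/(2M)}$ for all real $x$, and likewise for $\xi'$. Averaging over a Gaussian $x$ gives $\mathbb Ee^{w\xi^2}\le(1-2w/M)^{-1/2}$ for $0\le w<M/2$.

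Let $0<\theta\le M/4$. Integrating out $\xi'$ and then applying Cauchy–Schwarz,
$$\begin{aligned}\mathbb Ee^{-\theta V}&\le\mathbb E\exp\Big(-\frac{\theta d^2}2-\theta d\xi+\frac{\theta^2(d^2+\xi^2)}M\Big)\\&\le\exp\Big(-\frac{\theta d^2}2+\frac{2\theta^2d^2}M\Big)\Big(1-\frac{4\theta^2}{M^2}\Big)^{-1/4}\le e^{2\theta^2/M^2}.\end{aligned}$$
By Jensen's inequality, the same bound holds for $(\hat Q_t-Q_t/2)[v]$ in place of $V$, conditionally on the past.

Put $K_t=\sum_{\tau\le t}(\hat Q_\tau-Q_\tau/2)$ and $\theta=M\min\{1/4,\sqrt{\kappa/T}\}$. By Chernoff's bound, except with probability $e^{-\kappa}$,
$$K_t[v]\ge-\frac{2\theta T}{M^2}-\frac\kappa\theta\ge1-\beta.$$
The unit sphere has a $1/(2NT)$-net of size at most $(5NT)^N$. Since $\|K_t\|_{\rm op}\le NT$, moving to the nearest net point changes $K_t[v]$ by at most $1$. A union bound over the net and over $t$ gives failure probability at most $T(5NT)^Ne^{-\kappa}\le1/T$. ∎

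## B Proof of the Lower Bounds

It suffices to bound the average regret over a random instance. All outcomes and members will be the constant fields $0$ and $1$, which we encode as $-1$ and $+1$. An expert is then described by its mean $\mu$, and its loss is $(\mu-y)^2/4$.

For an arbitrary aggregator, put $\hat\mu_t=1-2\int_\Omega\hat F_t$. By Jensen's inequality, its loss is at least $(\hat\mu_t-y_t)^2/4$. Note that $\hat\mu_t$ is a function of $\mathcal F_{t-1}$ and the experts' current laws.

We need a strong converse, proved at the end of this appendix by Arimoto's method [13].

**Lemma 8.** *Let $J$ be uniform on $\{1,\dots,N\}$. Given $J=n$, let the data have likelihood ratio $L_n$ with respect to a law $\mathbb P_0$. Suppose that under $\mathbb P_0$ each $L_n$ is a product of independent factors $1+Y_k$ with*
$$\mathbb E_0Y_k=0,\qquad|Y_k|\le\varepsilon\le\tfrac12,\qquad\sum_k\mathbb E_0Y_k^2\le2(1-\varepsilon)^3\ln N.$$
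*Then the posterior $\pi$ of $J$ satisfies $\mathbb E\max_n\pi_n\le N^{-\varepsilon^2}$.*

**Proof of Theorem 5(i).** Let $0<\delta\le\rho<1$, and draw $J$ uniformly. Independently in each round, draw $\sigma_t$ uniformly from $\{\pm1\}^N$ and give expert $n$ the mean $\delta\sigma_{n,t}$. Draw $y_t\in\{\pm1\}$ with mean $\rho\sigma_{J,t}$.

Let $\pi_t$ be the posterior of $J$ given $\mathcal F_{t-1}$. Then $\mathbb E[y_t\mid\mathcal F_{t-1},\sigma_t]=\rho\,\pi_t^\top\sigma_t$, so
$$\mathbb E(\hat\mu_t-y_t)^2\ge1-\rho^2\,\mathbb E\|\pi_t\|_2^2\ge1-\rho^2\alpha,\qquad\text{where }\alpha=\max_t\mathbb E\max_n\pi_{t,n}.$$
The mean squared error of expert $J$ is $1-2\rho\delta+\delta^2$. Thus
$$\mathbb E\,\mathrm{Reg}_T\ge\frac T4\big(2\rho\delta-\delta^2-\rho^2\alpha\big).\tag{8}$$

To bound $\alpha$, let $\mathbb P_0$ be the law obtained with $\rho=0$. Let $m_{n,t}$ be the conditional mean of $\sigma_{n,t}$ given expert $n$'s members at round $t$. The likelihood ratio of the history under $J=n$ is
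$$L_n=\prod_{\tau<t}(1+\rho\,y_\tau m_{n,\tau}).\tag{9}$$
The relative entropy of a sign with mean $x$ from a fair sign is $k(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$. It lies between $x^2/2$ and $x^2/(2(1-x^2))$. The mutual information between $\sigma_{n,t}$ and the $M$ members equals $\mathbb E_0k(m_{n,t})$. It is at most $Mk(\delta)$, because the members are independent given $\sigma_{n,t}$. Hence
$$\mathbb E_0m_{n,t}^2\le\frac{M\delta^2}{1-\delta^2}.\tag{10}$$

Now choose $\rho$ and $\delta$ by
$$\rho\delta=(1-\varepsilon)^2\sqrt{\frac{2\ln N}{TM}},\qquad\frac\rho\delta=N^{\varepsilon^2/2}.$$
Since $TM\ge2N^4$, we have $\rho^2\le N^{-15/8}\sqrt{\ln N}\le\varepsilon^2$. By (9) and (10), Lemma 8 applies and gives $\alpha\le N^{-\varepsilon^2}$. The right side of (8) is then at least
$$\frac{T\rho\delta}2\big(1-N^{-\varepsilon^2/2}\big)\ge c_N\sqrt{\frac{T\ln N}{2M}}.\qquad∎$$

**Proof of Theorem 5(ii).** Let $y_t=+1$ in every round, and draw $J$ uniformly. Each member of expert $n$ equals $-1$ with probability $\frac34-\delta\mathbf 1\{n=J\}$, where
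$$\delta=(1-\varepsilon)^2\sqrt{\frac{3\ln N}{8TM}}.$$
Take $\mathbb P_0$ to be the law with $\delta=0$. Each past member of expert $n$ contributes a factor $1+Y$ to $L_n$, with $\mathbb E_0Y^2=16\delta^2/3$ and $|Y|\le4\delta\le N^{-2}\sqrt{3\ln N}\le\varepsilon$. Lemma 8 gives $\mathbb Ep_{t,J}\le N^{-\varepsilon^2}$ for every linear pool.

The regret in round $t$ against expert $J$ is
$$\big(\tfrac34-\delta p_{t,J}\big)^2-\big(\tfrac34-\delta\big)^2\ge\delta(1-p_{t,J})\big(\tfrac32-2\delta\big)\ge\tfrac32(1-\varepsilon)\,\delta\,(1-p_{t,J}).$$
Take expectations, sum over $t$, and use $\frac32\sqrt{3/8}=\sqrt{27/32}$. ∎

**Proof of Theorem 5(iii).** This is the usual Bayesian argument for online regression (compare [5]), scaled to fit the simplex. Put $d=\lfloor N/2\rfloor$, and form $d$ blocks of $\lfloor T/d\rfloor$ rounds. In any remaining rounds, all experts are exactly right.

In block $j$, experts $2j-1$ and $2j$ have means $+1$ and $-1$, and the others have mean $0$. The outcomes are independent signs with mean $\theta_j$. The $\theta_j$ are independent, with density $2d\cos^2(\pi d\theta)$ on $|\theta|\le1/(2d)$.

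The weights $u_{2j-1}=\frac1{2d}+\frac{\theta_j}2$ and $u_{2j}=\frac1{2d}-\frac{\theta_j}2$ predict $\theta_j$ in block $j$. The expected regret against them in a round of that block is at least $\frac14\mathbb E(\hat\mu_t-\theta_j)^2$. Only the earlier outcomes of the block carry information about $\theta_j$.

The van Trees inequality [14] applies to a smooth prior that vanishes at the ends of its support. It bounds the Bayes mean squared error from $k$ observations below by $1/(kI+I_0)$, where $I$ bounds the Fisher information per observation and $I_0$ is that of the prior. Here $I=4/3$ and $I_0=4\pi^2d^2$. Summing over rounds and blocks,
$$\mathcal R\ge\frac{3d}{16}\ln\Big(1+\frac{\lfloor T/d\rfloor}{3\pi^2d^2}\Big).$$
This is at least $cN\ln T$, because $T/d^3\ge8T^{1/4}$. The argument does not depend on the ensemble sizes. ∎

**Proof of Lemma 8.** Let $q=1/(1-\varepsilon)\in(1,2]$. For $j\ge2$ we have $\big|\binom qj\big|\le\binom q2$, so the binomial series gives
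$$\mathbb E_0(1+Y_k)^q\le1+\binom q2\frac{\mathbb E_0Y_k^2}{1-\varepsilon}.$$
Since $q(q-1)(1-\varepsilon)^2=\varepsilon$, it follows that $\mathbb E_0L_n^q\le N^\varepsilon$. Therefore
$$\mathbb E\max_n\pi_n=\frac1N\,\mathbb E_0\max_nL_n\le\frac1N\Big(\sum_n\mathbb E_0L_n^q\Big)^{1/q}\le N^{(1+\varepsilon)(1-\varepsilon)-1}=N^{-\varepsilon^2}.\qquad∎$$

## C Proof of the Allocation Bound

**Proof of Theorem 6.** *Upper bound.* Run Algorithm 1 with $\lambda=0$ and
$$M_{n,t}=\Big\lfloor\frac M2(1+Np_{t,n})\Big\rfloor,$$
using these sizes in (2). They respect the budget and satisfy $M_{n,t}\ge\max\{2,\frac M4,\frac M2\sqrt{Np_{t,n}}\}$. Replace $M$ by $M/4$ in $\beta$. The proof of Lemma 4 then applies, with each ensemble split according to its own size.

Following the bandit literature [15], replace KL by the Bregman divergence of $-2\sum_n\sqrt{p_n}$,
$$D(q\|p)=\sum_n\frac{(\sqrt{q_n}-\sqrt{p_n})^2}{\sqrt{p_n}},$$
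and take $\eta=\min\{\frac14,\frac12\sqrt{NM/T}\}$. The iterates still have full support, so (5) holds with $D$ in place of KL. Moreover, $D(u\|p_1)\le2\sqrt N$.

To bound $S_t$, write $p=p_t$ and $x=\sqrt{q_n}-\sqrt{p_n}$. Since $\eta|\zeta_n|\le1/4$,
$$2\zeta_n(p_n-q_n)-\frac{x^2}{\eta\sqrt{p_n}}\le-4\zeta_n\sqrt{p_n}\,x-\frac{x^2}{2\eta\sqrt{p_n}}\le8\eta\,p_n^{3/2}\zeta_n^2.$$
Identity (7) holds for unequal sizes. Orthogonality and Jensen's inequality over $\Omega$ give
$$\mathbb E[\zeta_n^2\mid\mathcal F_{t-1}]\le\frac1{4M_{n,t}}\Big(1+\frac18+\frac12\Big)\le\frac1{M\sqrt{Np_n}}.$$
Hence $\mathbb ES_t\le8\eta/(M\sqrt N)$, and (5) yields
$$\mathrm{Reg}_T\le8\sqrt{T/M}+8\sqrt N+\Delta\le C\big(N\ln T+\sqrt{T/M}\big).$$

*Lower bound.* The proof of Theorem 5(iii) still applies. For the other term, use the instance of Theorem 5(i) with $\rho=\delta=(16MT)^{-1/4}$. Expert $J$ is now the true conditional law of the outcome.

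Equations (8) and (9) remain valid, and (10) holds conditionally with $M_{n,t}$ in place of $M$. Let $\mathbb P_n$ be the law of the complete history given $J=n$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_n)=-\frac12\sum_t\mathbb E_0\ln(1-\delta^2m_{n,t}^2)\le2\delta^4\,\mathbb E_0\sum_tM_{n,t}.$$
The average over $n$ is at most $2\delta^4MT=1/8$. By Pinsker's inequality, any guess of $J$ is correct with probability at most $1/N+1/4\le3/4$. Thus $\alpha\le3/4$, and (8) gives regret at least $T\delta^2/16=\frac1{64}\sqrt{T/M}$. ∎

## D Proof of Proposition 7

We keep the sign encoding of Appendix B.

**Proof of (i).** Draw $J$ uniformly from $\{1,2\}$, and let $J'$ be the other index. Independently in each round, draw a fair sign $y$. Expert $J$ has mean $y/2$. Expert $J'$ is a point mass at a random sign $w$ with $\mathbb E[w\mid y]=y/2$. Any further experts are point masses at $+1$.

Given $y$, the members of experts 1 and 2 are independent signs with mean $y/2$, whatever the value of $J$. The history is therefore independent of $J$.

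Condition on the history. The aggregator's mean output, given these two members, has the form
$$a_0+a_1x_1+a_2x_2+a_{12}x_1x_2\in[-1,1].$$
Comparing the inputs $(1,1)$ and $(-1,-1)$ shows that $s=a_1+a_2\le1$. Averaging over the member of expert $J$,
$$\hat\mu-y=\Big(a_0+\frac{a_{12}yw}2\Big)+y\Big(\frac{a_J}2+a_{J'}yw-1\Big).$$
The fair sign $y$ is independent of $yw$, which has mean $1/2$ and variance $3/4$. The two terms are thus orthogonal, and averaging over $J$ gives
$$\mathbb E(\hat\mu-y)^2\ge\Big(1-\frac s2\Big)^2+\frac38(a_1^2+a_2^2)\ge1-s+\frac7{16}s^2\ge\frac7{16}.$$
Expert $J$ has squared error $1/4$. The regret per round is therefore at least $\frac14(\frac7{16}-\frac14)=\frac3{64}$. ∎

**Proof of (ii).** Take a single grid point, $y_t=+1$ in every round, and two experts with means $\pm\delta$, where $\delta=1/(4M)$. For $k\in[-1,1]$, let $f_k$ be the mixture of the current empirical CDFs with weights $(1\pm k)/2$. VT-MOS outputs the CDF
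$$\frac12-\frac14\ln\frac{\int e^{-2f_k^2}\,d\nu_t(k)}{\int e^{-2(1-f_k)^2}\,d\nu_t(k)},\tag{11}$$
and $Z_t$ is a draw from it. The density of $\nu_t$ is proportional to $e^{-2\Lambda_{t-1}(k)}$, where $\Lambda_t(k)$ is the cumulative CRPS of the empirical mixture.

By the strong law of large numbers, the quadratic $\Lambda_t(k)/t$ converges almost surely, uniformly in $k$, to
$$\frac14\Big[(1-k\delta)^2+\frac{(1+k^2)(1-\delta^2)}{2M}\Big].$$
This limit has the unique minimiser
$$k^*=\frac\delta{\delta^2+(1-\delta^2)/(2M)}\le\frac12.$$
Hence $\nu_t$ converges almost surely to the point mass at $k^*$, at which (11) equals $f_{k^*}$. The convergence of (11) is uniform over the finitely many possible ensembles, so $\hat F_t$ converges to the $k^*$-mixture of the true laws. The best mixture has $k=1$. By bounded convergence, the regret per round tends to
$$\frac14\big[(1-k^*\delta)^2-(1-\delta)^2\big]\ge\frac\delta4\Big(1-\frac{3\delta}4\Big)\ge\frac1{20M}.\qquad∎$$
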